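\documentclass[9pt, technote, final, twocolumn]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\amov}{\alpha_{\mathrm{mov}}}
\newcommand{\afix}{\alpha_{\mathrm{fix}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Dynamic Detection of Moving Attackers in Cyber-Physical Systems with Generic Local Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies attackers that corrupt a possibly different set of $f$ channels of an observable discrete-time linear plant at every step. The channels are the $n$ state equations and the unprotected sensors. The interconnection and output matrices are arbitrary, and the local gain and pole of each state are generic. First, we prove that, when the detector has no initial state information, a moving attacker needs exactly as many channels, $\kappa$, as a fixed attacker to remain undetectable. With fewer, it is detectable within $(n-1)^2+1$ steps. Second, for generic networks with self-loops in which each protected sensor reads one state, $\kappa$ is a minimum vertex cut, and no initial state information raises the threshold for moving attackers. Third, the state can be reconstructed from the outputs if and only if $2f<\kappa$. In particular, connectivity $2f+1$ lets generic linear iterations tolerate $f$ malicious updates in every round. Finally, we give an explicit small perturbation that secures any given plant satisfying a one-step rank condition.
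\end{abstract}

\section{Introduction}\label{sect: introduction}
Power grids, water networks, and vehicle fleets are operated through many communication channels, any of which may carry falsified data. The standard measure of their security is the smallest number of channels that an attacker must control in order to escape detection~\cite{Pasqualetti, Sandberg}. This number is usually computed for an attacker that chooses its channels once. An attacker that is limited only in the number of packets it can alter per sampling period has no reason to behave this way.

For fixed attackers, the theory is well developed. Undetectable attacks correspond to the zero dynamics of the plant~\cite{Pasqualetti}, and sensor attacks can be corrected under sparse observability~\cite{Fawzi, Shoukry}. In linear iterations with generic weights, connectivity $2f+1$ allows every node to overcome $f$ malicious nodes~\cite{Sundaram, Bicchi}. Chen, Kar, and Moura~\cite{Chen} ask how detectability depends on the detector's knowledge of the initial state and on the time horizon. They determine which attacks survive side initial state information and which can be continued indefinitely. They also single out the zero state inducing attacks, which no such information reveals. Their answers rest on the weakly unobservable subspace of one fixed set of channels.

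Much less is known when the attacked set changes with time. Reference~\cite{Chang} corrects moving sensor attacks under spectral assumptions on the plant, and~\cite{Sefati} gives rank conditions for recovering sparse inputs. The closest work is that of Poe, Mallada, and Vidal~\cite{Poe}. They replace the weakly unobservable subspace by a finite union of subspaces, characterize invertibility under moving sparse inputs, and prove that a finite delay suffices. Their tests range over sequences of supports, and their termination argument gives no polynomial bound on the delay. The related horizon bound of~\cite{Babaali} for switched systems is also far from polynomial. For fully dense generic systems, the theory of convolutional codes with maximum distance profile~\cite{Hutchinson} provides guarantees against time-varying errors, but it does not accommodate a prescribed interconnection. Mobile faults are also studied in distributed computing, with nonlinear protocols and different objectives~\cite{Garay, Wang}. To our knowledge, it has remained open whether the thresholds of~\cite{Pasqualetti, Sundaram, Bicchi} survive when the attacker moves.

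The usual tools do not settle this question. An arbitrary schedule of attacked channels has no transfer function. Counting disjoint paths in the time-expanded graph does not suffice either, because the same weights recur at every step and different paths can cancel. Movement can matter a great deal: Section~\ref{sect: example} exhibits plants that resist every fixed attacker with $n/2$ channels and fall to a moving attacker with one.

We make four contributions. The first three concern attackers that can reach every state equation and every unprotected sensor. First, for any interconnection and almost all local gains and poles, we show that moving and fixed attackers need the same number $\kappa$ of channels to evade a detector without side information. Below this threshold, the detection delay is at most $(n-1)^2+1$. Second, for generic networks with self-loops in which each protected sensor reads one state, we determine the value of side information. Full knowledge of the initial state costs a fixed attacker one extra channel, and a moving attacker avoids this cost by moving once. Third, we show that $2f<\kappa$ is the exact condition for state reconstruction, which extends the connectivity theorem of~\cite{Sundaram} to moving attackers. Fourth, for arbitrary attack matrices, we show that a one-step rank condition guarantees detection after an explicit, arbitrarily small change of the gains.

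Section~\ref{sect: background} describes the model and the problems. Section~\ref{sect: results} states the results, and Section~\ref{sect: proofs} proves them. Section~\ref{sect: example} gives an example, and Section~\ref{sect: conclusion} concludes.

\section{Background}\label{sect: background}

\subsection{System Model}
After subtracting the response to known inputs, the system $\Sigma=(A,B,C,D)$ is
\begin{equation}\label{eqn: model}
\begin{split}
x(k+1)&=Ax(k)+Ba(k),\\
y(k)&=Cx(k)+Da(k),
\end{split}
\end{equation}
with state $x(k)\in\R^n$, output $y(k)\in\R^p$, and attack $a(k)$. The coordinates of $a$ are the \emph{channels}, and $\left[\begin{smallmatrix}B\\D\end{smallmatrix}\right]$ is injective. We call $(A,C)$ the \emph{plant}. We write $\|v\|_0$ for the number of nonzero entries of $v$, and $e_i$ for the $i$th unit vector.

Except in Theorem~\ref{thm: detune} and Lemma~\ref{lem: key}, we use the attack model of~\cite{Pasqualetti}, with the option of protecting some sensors.

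\begin{assumption}\label{a: channels}
We have $\left[\begin{smallmatrix}B\\D\end{smallmatrix}\right]=I_{n+p}$, so the channels correspond to the rows of $\left[\begin{smallmatrix}A\\C\end{smallmatrix}\right]$. A set of fewer than $n$ sensors, possibly empty, is \emph{protected}. Attacks vanish on the protected sensors.
\end{assumption}

\subsection{Families of Plants}
\begin{definition}[Free Local Dynamics]
An affine space $\F$ of plants has \emph{free local dynamics} if $(GA+\Delta,C)\in\F$ whenever $(A,C)\in\F$ and $G,\Delta$ are diagonal.
\end{definition}

Throughout, $\F$ is such a family, and ``almost every plant'' refers to Lebesgue measure on $\F$. There are two main examples.

In the first, $W$ and $C$ are any fixed matrices, and $\F$ consists of the plants
\[
x_i(k+1)=\delta_i x_i(k)+g_i\,(Wx(k))_i,\qquad y(k)=Cx(k).
\]
Only the local gains $g_i$ and poles $\delta_i$ vary. An Euler-discretized diffusion network with fixed conductances and variable capacities and leak rates ranges over an open subset of such a family.

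In the second, $\F$ consists of all plants with a given zero pattern, where every diagonal entry of $A$ is free. We call this a \emph{network family}. We say that state $i$ \emph{reads} state $j$ if $A_{ij}$ is free, and that sensor $i$ reads state $j$ if $C_{ij}$ is free.

Define
\begin{equation}\label{eqn: distance}
d(A,C)=\min_x\ \big(\|Ax\|_0+\|Cx\|_0\big),
\end{equation}
where $x$ ranges over the nonzero vectors for which $Cx$ vanishes on the protected sensors. Let
\begin{equation}\label{eqn: kappa}
\kappa=\max_{(A,C)\in\F}d(A,C)-1.
\end{equation}
The inequality $d(A,C)\geq\kappa+1$ says that $\left[\begin{smallmatrix}A\\C\end{smallmatrix}\right]$ keeps full column rank when at most $\kappa$ unprotected rows are deleted. These finitely many rank conditions hold at one plant of $\F$. Hence $d(A,C)=\kappa+1$ for almost every plant.

\begin{assumption}\label{a: observable}
We have $\kappa\geq1$.
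\end{assumption}

\noindent The proof of Theorem~\ref{thm: main} shows that this holds exactly when $\F$ contains an observable plant.

\subsection{Dynamic Attack Detection: Preliminaries}
As in~\cite{Chen}, the detector knows the plant, the outputs, and the side information $\Omega x(0)$, which the attacker cannot alter. The attacker knows the plant and $\Omega$. An attack is \emph{undetectable at time $T$} if the detector's data up to $T$ could have come from an unattacked trajectory. Let $\xi$ be the difference between the true trajectory and that one. Undetectability then means that
\begin{equation}\label{eqn: hidden}
\begin{split}
\xi(k+1)&=A\xi(k)+Ba(k),\\
0&=C\xi(k)+Da(k)
\end{split}
\end{equation}
has a solution for $k=0,\dots,T$ with $\Omega\xi(0)=0$; see~\cite[Theorem~1]{Chen}. An attack is \emph{permanently undetectable} if such a solution exists for all $k\geq0$. It is \emph{zero state inducing} if one can take $\xi(0)=0$.

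\begin{definition}[Security Indices]
A \emph{moving attack with budget $f$} satisfies $\|a(k)\|_0\leq f$ for all $k$. It is \emph{fixed} if all $a(k)$ are supported in one set of at most $f$ channels. The indices $\amov(\Omega)$ and $\afix(\Omega)$ are the smallest budgets of nonzero permanently undetectable moving and fixed attacks, respectively.
\end{definition}

\noindent Clearly, $\amov(0)\leq\amov(\Omega)\leq\afix(\Omega)\leq\afix(I)$.

\begin{definition}[Horizon]
Let $\cS$ be a collection of sets of unprotected channels. A system has \emph{horizon $N$ against $\cS$} if $\xi(0)=0$ for every solution of~\eqref{eqn: hidden} on $k=0,\dots,N-1$ in which each $a(k)$ is supported in some member of $\cS$. When $\cS$ consists of all sets of size at most $f$, we say \emph{against budget $f$}.
\end{definition}

A horizon bounds the detection delay. Suppose that such an attack is undetectable at time $k_0+N$. By time invariance, $\xi(k_0)=\xi(k_0+1)=0$, and so $a(k_0)=0$. Thus an attack with $a(k_0)\neq0$ is detectable at time $k_0+N$, for every $\Omega$.

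For observable plants, the detector of~\cite[Theorem~4]{Chen}, with window length $n+1$, has raised an alarm by time $T\geq n$ exactly when the attack is detectable at time $T$. It needs no knowledge of the attacked channels, so it applies unchanged to moving attackers.

\subsection{Problem Statement}
We address four problems: 1) determine $\amov(0)$ and bound the horizon against smaller budgets; 2) determine how $\amov(\Omega)$ depends on $\Omega$ in a network; 3) determine when the state can be reconstructed under moving attacks; and 4) modify a given plant so that moving attacks become detectable.

\section{Main Results}\label{sect: results}

\subsection{Moving and Fixed Attackers}
First, we compare the two kinds of attacker. For $0\leq f<\kappa$, let
\begin{equation}\label{eqn: Nf}
N_f=(n-1)\left(\left\lceil\frac{n}{\kappa-f}\right\rceil-1\right)+1.
\end{equation}
Note that $N_f\leq(n-1)^2+1$.

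\begin{theorem}[Threshold for Moving Attackers]\label{thm: main}
Let $\F$ have free local dynamics, and let Assumptions~\ref{a: channels} and~\ref{a: observable} hold. For almost every plant in $\F$:
\begin{enumerate}
\item the plant has horizon $N_f$ against every budget $f<\kappa$;
\item $\amov(0)=\afix(0)=\kappa$ and $\afix(I)=\kappa+1$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm: main} says that the security index computed from zero dynamics remains valid against every schedule of attacked channels. The plant is time invariant and fully known to the attacker. The statements about $\afix$ follow from standard arguments on zeros~\cite{Pasqualetti, Sandberg}. The new content is part~1 and its consequence for $\amov$.

The bound $N_f$ is linear in $n$ when $\kappa-f$ is proportional to $n$. In general, it cannot be improved by more than a factor of $n$. Indeed, the family of all plants without protected sensors has $\kappa=p$ by Theorem~\ref{thm: network} below. An attacker that holds $f$ sensors must satisfy $p-f$ linear equations in $\xi(0)$ per step, so no horizon is smaller than $\lceil n/(\kappa-f)\rceil$.

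The same method covers the model of~\cite{Fawzi, Shoukry}, in which no state equation is attacked.

\begin{corollary}[Sensor Attacks]\label{cor: sensors}
Let $\F$ have free local dynamics, and suppose that some plant in $\F$ remains observable whenever at most $f$ sensors are removed. Then almost every plant in $\F$ has horizon $(n-1)^2+1$ against the sets of at most $f$ sensors.
\end{corollary}

\noindent The observability hypothesis is necessary even against fixed attackers.

\subsection{Side Information and Zero State Inducing Attacks}
Second, we determine the effect of side information in networks. For a set $X$ of states, let $\partial X$ consist of the sensors, and the states outside $X$, that read some state in $X$.

\begin{theorem}[Networks with Side Information]\label{thm: network}
Let $\F$ be a network family in which each protected sensor reads exactly one state, and let Assumption~\ref{a: channels} hold. Then
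\begin{equation}\label{eqn: cut}
\kappa=\min_X|\partial X|,
\end{equation}
where $X$ ranges over the nonempty sets of states that no protected sensor reads.

If $\kappa\geq1$, every plant in $\F$ admits a nonzero zero state inducing attack that uses one channel at time $0$ and a fixed set of $\kappa$ channels afterwards. Consequently, for almost every plant,
\[
\amov(\Omega)=\kappa\quad\text{for every }\Omega.
\]
\end{theorem}

By Theorem~\ref{thm: main}, full knowledge of the initial state raises the index for fixed attackers from $\kappa$ to $\kappa+1$. Theorem~\ref{thm: network} shows that a single move cancels this gain. The attacker first creates the deviation that the side information had excluded, and then moves to the cut to conceal it.

The right side of~\eqref{eqn: cut} is the smallest number of states and unprotected sensors that separate some other state from the detector. It is found by at most $n$ maximum flow computations. Hence the generic value of $\amov(\Omega)$ is computable in polynomial time.

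\subsection{State Reconstruction}
Third, we consider reconstruction. We allow disturbances of norm at most $\eta\geq0$ to be added to both equations of~\eqref{eqn: model} at every step.

\begin{theorem}[Reconstruction Under Moving Attacks]\label{thm: reconstruction}
Under the hypotheses of Theorem~\ref{thm: main}, the following hold for almost every plant in $\F$.
\begin{enumerate}
\item If $2f<\kappa$, an estimator that knows $\eta$ and $y(k),\dots,y(k+N_{2f}-1)$ can return $\widehat x(k)$ with $\|\widehat x(k)-x(k)\|\leq K\eta$ under every moving attack with budget $f$. The constant $K$ depends only on the plant and $f$.
\item If $2f\geq\kappa$, then, even for $\eta=0$, two different initial states produce the same outputs for all time under suitable fixed attacks with budget $f$.
\end{enumerate}
\end{theorem}

\noindent The estimator searches over supports, and we make no claim that it is efficient.

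Theorem~\ref{thm: reconstruction} applies to distributed computation. The nodes of a directed graph run
\begin{equation}\label{eqn: iteration}
x(k+1)=Wx(k)+a(k),\qquad\|a(k)\|_0\leq f,
\end{equation}
where $W$ is supported on the edges and the diagonal. Each node observes its own value and the values of its in-neighbors.

\begin{corollary}[Moving Malicious Nodes]\label{cor: iteration}
Suppose that the graph has $n$ nodes and remains strongly connected whenever at most $2f$ nodes are deleted. For almost every $W$, the first $(n-1)^2+1$ observations of any one node determine $x(0)$ in~\eqref{eqn: iteration}. The same holds for almost every row-stochastic $W$.
\end{corollary}

Sundaram and Hadjicostis~\cite{Sundaram} prove that this connectivity is sufficient and necessary against a fixed set of $f$ malicious nodes. Corollary~\ref{cor: iteration} needs no additional connectivity, although every node may be corrupted many times. As in~\eqref{eqn: iteration}, corruption changes a node's value and leaves the record of past observations intact.

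\subsection{Securing a Given Plant}
Finally, we drop genericity and Assumption~\ref{a: channels}. Fix a collection $\cS$ and a partition $J_1,\dots,J_m$ of the states.

\begin{definition}[Spreading System]\label{def: spreading}
The system $\Sigma$ is \emph{spreading} if, for every $S\in\cS$ and every $j$, the conditions
\[
\supp a\subseteq S,\quad Cx+Da=0,\quad\supp(Ax+Ba)\subseteq J_j
\]
imply $x=0$.
\end{definition}

\noindent For the partition into single states, this says that one undetected step cannot take a nonzero deviation to a deviation with fewer than two nonzero entries. The condition involves one time step and one attacked set at a time.

\begin{theorem}[Detuning]\label{thm: detune}
Let $\Sigma=(A,B,C,D)$ be spreading, and let $G_\varepsilon$ be the diagonal matrix with entry $1-j\varepsilon$ on $J_j$. For all but finitely many $\varepsilon$, the system $(G_\varepsilon A,G_\varepsilon B,C,D)$ has horizon $(n-1)(m-1)+1$ against $\cS$.

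Moreover, there is a universal polynomial $\pi$ such that, if $\Sigma$ is rational with encoding length $b$, the conclusion holds whenever $0<|\varepsilon|\leq2^{-\pi(b)}$.
\end{theorem}

For a general collection $\cS$, security against each member separately is not enough, even generically. Take $n=2$, $C=I$, and $A_{12}A_{21}\neq0$. Let $S_i$ consist of state $i$ and sensor $i$. An attacker fixed on $S_1$ must keep $\xi_2\equiv0$, which forces $\xi_1\equiv0$, and similarly for $S_2$. An attacker that alternates between $S_1$ and $S_2$ can pass a deviation back and forth between the two states forever.

\section{Proof of Main Results}\label{sect: proofs}

\subsection{Proof of Theorem~\ref{thm: main}}
We begin with the lemma on which all four theorems rest. We let the gains depend on a parameter $s$ and consider linear functionals of the deviation whose coefficients are polynomials in $s$. Each such functional can be rewritten as a functional of the next deviation, and the rewriting lowers the degree until it reaches a fixed level. A large space of functionals is thus mapped into a small one, and some nonzero functional must be mapped to zero. This last step is a dimension count in the style of Siegel's lemma.

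Let $G(s)$ be the diagonal matrix with entry $s-j$ on $J_j$.

\begin{lemma}\label{lem: key}
Let $\Sigma$ be spreading, and let $N=(n-1)(m-1)+1$. For every schedule $S_0,\dots,S_{N-1}\in\cS$ and every state $i$, there is a nonzero real polynomial $\varphi$ of degree at most $n(m-1)$ with the following property. For every $s\in\R$ and every solution of
\begin{equation}\label{eqn: scaled}
\begin{split}
\xi(k+1)&=G(s)\big(A\xi(k)+Ba(k)\big),\\
0&=C\xi(k)+Da(k),\qquad\supp a(k)\subseteq S_k,
\end{split}
\end{equation}
on $k=0,\dots,N-1$, we have $\varphi(s)\,\xi_i(0)=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: recovering the previous deviation.} For $S\in\cS$, define the subspace
\[
L_S=\{(x,Ax+Ba):\ \supp a\subseteq S,\ Cx+Da=0\}.
\]
Fix $j$. If $(x,w)\in L_S$ and $w$ vanishes outside $J_j$, then $x=0$. Hence, on $L_S$, $x$ is a linear function of the entries of $w$ outside $J_j$. That is, there is an $n\times n$ matrix $P_j$, whose columns indexed by $J_j$ are zero, such that
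\begin{equation}\label{eqn: Pj}
x=P_jw\qquad\text{for all }(x,w)\in L_S.
\end{equation}
The matrices $P_1,\dots,P_m$ depend on $S$ but not on $s$.

\emph{Step 2: lowering the degree.} Let $\ell_1,\dots,\ell_m$ be the Lagrange polynomials of degree $m-1$ for the points $1,\dots,m$. For a row vector $\lambda\in\R[s]^{1\times n}$, set
\begin{equation}\label{eqn: mu}
\mu(s)=\lambda(s)P_1+\sum_{j=1}^m\ell_j(s)\,\lambda(j)\,(P_j-P_1).
\end{equation}
By~\eqref{eqn: Pj}, $(P_j-P_1)w=0$ on $L_S$. Therefore $\mu(s)w=\lambda(s)x$ on $L_S$.

We also have $\mu(j)=\lambda(j)P_j$, whose entries indexed by $J_j$ are zero. So the entries of $\mu$ indexed by $J_j$ are divisible by $s-j$. It follows that there is a unique polynomial row vector $\Phi_S\lambda$ with $\mu(s)=(\Phi_S\lambda)(s)\,G(s)$. The map $\Phi_S$ is linear over $\R$. It satisfies
\begin{equation}\label{eqn: transport}
\lambda(s)\,x=(\Phi_S\lambda)(s)\,G(s)\,w
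\end{equation}
for all $s\in\R$ and $(x,w)\in L_S$, and
\begin{equation}\label{eqn: degree}
\deg\Phi_S\lambda\leq\max\{\deg\lambda-1,\ m-2\}.
\end{equation}
Here, only the zero vector has negative degree.

\emph{Step 3: counting dimensions.} Let $\Psi=\Phi_{S_{N-1}}\circ\cdots\circ\Phi_{S_0}$. If $\deg\varphi\leq n(m-1)$, then~\eqref{eqn: degree} gives
\[
\deg\Psi(\varphi e_i^T)\leq\max\{n(m-1)-N,\ m-2\}=m-2.
\]
Thus $\varphi\mapsto\Psi(\varphi e_i^T)$ is a linear map from a space of dimension $n(m-1)+1$ to a space of dimension $n(m-1)$. Choose a nonzero $\varphi$ in its kernel.

Along a solution of~\eqref{eqn: scaled}, identity~\eqref{eqn: transport} reads $\lambda(s)\xi(k)=(\Phi_{S_k}\lambda)(s)\,\xi(k+1)$. Applying it $N$ times gives
\[
\varphi(s)\,\xi_i(0)=\big(\Psi(\varphi e_i^T)\big)(s)\,\xi(N)=0.\qedhere
\]
\end{proof}

The next lemma passes from one plant to almost every plant.

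\begin{lemma}\label{lem: generic}
Let $\F$ have free local dynamics, and let Assumption~\ref{a: channels} hold. If some plant in $\F$ is spreading for $\cS$ and $J_1,\dots,J_m$, then almost every plant in $\F$ has horizon $(n-1)(m-1)+1$ against $\cS$.
\end{lemma}

\begin{proof}
Under Assumption~\ref{a: channels}, a plant is spreading exactly when $\left[\begin{smallmatrix}A\\C\end{smallmatrix}\right]$ keeps full column rank after deletion of the rows $S\cup J_j$, for all $S\in\cS$ and all $j$. These rank conditions hold at one plant, so they hold at almost every plant.

Let $\mathcal B\subseteq\F$ be the set of plants without the claimed horizon. It is semialgebraic, hence measurable. For $s\notin\{1,\dots,m\}$, the map $\Gamma_s(A,C)=(G(s)A,C)$ is an affine bijection of $\F$. Equations~\eqref{eqn: hidden} for $\Gamma_s(A,C)$ become~\eqref{eqn: scaled} when the state part of the attack is multiplied by $G(s)^{-1}$. This does not change its support.

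There are finitely many schedules and states. By Lemma~\ref{lem: key}, every spreading plant therefore satisfies $\Gamma_s(A,C)\notin\mathcal B$ for all but finitely many $s$. By Fubini's theorem, $\Gamma_s^{-1}(\mathcal B)$ has measure zero for almost every $s$. Since $\Gamma_s$ is an affine bijection, $\mathcal B$ has measure zero.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm: main})]
\emph{Part 1.} Partition the states into $m=\lceil n/(\kappa-f)\rceil$ sets of size at most $\kappa-f$. If $|S|\leq f$, then $S\cup J_j$ consists of at most $\kappa$ unprotected rows. Any plant with $d(A,C)=\kappa+1$ is therefore spreading, and Lemma~\ref{lem: generic} gives the horizon $N_f$.

\emph{Part 2.} Take a plant that satisfies part~1 and $d(A,C)=\kappa+1$. Part~1 with $f=0$ shows that it is observable. With $f=\kappa-1$, it shows that $\amov(0)\geq\kappa$. It remains to prove $\afix(0)\leq\kappa$ and $\afix(I)=\kappa+1$.

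Let
\[
R(z)=\begin{bmatrix}zI-A\\-C\end{bmatrix}.
\]
For every real $z$, the plant $(A-zI,C)$ belongs to $\F$. By~\eqref{eqn: kappa}, $R(z)$ loses column rank after deletion of some set of at most $\kappa+1$ unprotected rows. One such set $S$ occurs for infinitely many $z$, so the remaining rows have rank less than $n$ over $\R(z)$. Hence there is a nonzero polynomial vector
\[
v(z)=v_0z^r+v_1z^{r-1}+\dots+v_r,\qquad v_0\neq0,
\]
whose entries have no common complex root, such that $g(z)=R(z)v(z)$ is supported in $S$.

Choose a state $i$ with $(v_0)_i\neq0$. Then $g_i$ has degree $r+1$. So $i\in S$, and $g_i$ has a complex root $z_0$. Choose $c\in\mathbb C$ with $\operatorname{Re}(c\,v(z_0))\neq0$. With the convention $0^0=1$, the sequences
\begin{equation}\label{eqn: zeroDynamics}
\xi(k)=\operatorname{Re}\big(cz_0^kv(z_0)\big),\quad a(k)=\operatorname{Re}\big(cz_0^kg(z_0)\big)
\end{equation}
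solve~\eqref{eqn: hidden} for all $k$. The attack is supported in $S\setminus\{i\}$. It is nonzero because $\xi(0)\neq0$ and the plant is observable. Thus $\afix(0)\leq\kappa$.

Next, let $\xi(k)=v_{k-1}$ for $1\leq k\leq r+1$, and let $\xi(k)=0$ otherwise. Let $a(k)$ be the coefficient of $z^{r+1-k}$ in $g$. Comparing coefficients in $g=Rv$ gives~\eqref{eqn: hidden}. This is a nonzero zero state inducing attack supported in $S$, so $\afix(I)\leq\kappa+1$.

Conversely, consider a zero state inducing attack supported in a set $S'$ of at most $\kappa$ channels. Since $\xi(0)=0$, the formal series $\widehat\xi=\sum_k\xi(k)z^{-k}$ satisfies $R(z)\widehat\xi=\sum_ka(k)z^{-k}$. The rows of $R(z)$ outside $S'$ therefore annihilate $\widehat\xi$. These rows have full column rank at $z=0$, because $d(A,C)=\kappa+1$. So one of their $n\times n$ minors is a nonzero polynomial. It follows that $\widehat\xi=0$ and that the attack is zero. Thus $\afix(I)=\kappa+1$.
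\end{proof}

The construction of~\eqref{eqn: zeroDynamics} applies to every plant in $\F$ and does not use Assumption~\ref{a: observable}. If $\kappa<1$, it gives a solution of~\eqref{eqn: hidden} with $\xi(0)\neq0$ and no attack, so no plant in $\F$ is observable. This justifies the remark after Assumption~\ref{a: observable}.

\begin{proof}[Proof (Corollary~\ref{cor: sensors})]
Let $(A,C)$ be the given plant. For a set $S$ of at most $f$ sensors, let $C_{-S}$ be $C$ without the rows in $S$. By observability, none of the finitely many rational vectors $C_{-S}(zI-A)^{-1}e_i$ is identically zero. Choose a real $z$ that is not an eigenvalue of $A$ and at which none of them vanishes.

If $(A-zI)x=\beta e_i$ and $C_{-S}x=0$, then $\beta=0$, and so $x=0$. Hence $(A-zI,C)\in\F$ is spreading for the partition into single states. Apply Lemma~\ref{lem: generic} with $m=n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: network}}
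\begin{proof}
Let $\gamma$ be the right side of~\eqref{eqn: cut}, and let $X$ attain it. We prove $\kappa=\gamma$ by the usual matching argument for structured matrices~\cite{Dion}.

For any plant in $\F$, the columns of $\left[\begin{smallmatrix}A\\C\end{smallmatrix}\right]$ indexed by $X$ vanish outside the $|X|+\gamma$ rows in $X\cup\partial X$. None of these rows is protected. Some nonzero $x$ supported in $X$ is annihilated by $|X|-1$ of them. Hence $d(A,C)\leq\gamma+1$.

For the reverse inequality, let $V$ be the set of states that no protected sensor reads. For almost every plant, the protected sensors have nonzero weights, so the vectors $x$ in~\eqref{eqn: distance} are supported in $V$. Delete any set of at most $\gamma$ unprotected rows. Since the diagonal of $A$ is free, each nonempty set $Y\subseteq V$ of columns has free entries in at least $|Y|+|\partial Y|-\gamma\geq|Y|$ of the remaining rows. By Hall's theorem, the columns in $V$ can be matched to distinct remaining rows through free entries. The corresponding minor is a nonzero polynomial in the free entries. Hence $d(A,C)\geq\gamma+1$ for almost every plant, and $\kappa=\gamma$.

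We now construct the attack. At time $0$, inject $1$ into the equation of some state $i\in X$, so that $\xi(0)=0$ and $\xi(1)=e_i$. For $k\geq1$, let $a(k)$ agree with $-\left[\begin{smallmatrix}A\\C\end{smallmatrix}\right]\xi(k)$ on $\partial X$ and vanish elsewhere. By induction, $\xi(k)$ is supported in $X$ and~\eqref{eqn: hidden} holds for all $k$. This attack is zero state inducing, and it has budget $\kappa$ because $\kappa\geq1$.

Thus $\amov(\Omega)\leq\kappa$ for every $\Omega$. For almost every plant, Theorem~\ref{thm: main} gives $\amov(\Omega)\geq\amov(0)=\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: reconstruction}}
\begin{proof}
\emph{Part 1.} Take a plant with horizon $N=N_{2f}$ against budget $2f$. By time invariance, let $k=0$.

Fix a schedule of $N$ sets of at most $2f$ channels. Consider the linear map that sends $\xi(0),\dots,\xi(N)$ and an attack on this schedule to the residuals of equations~\eqref{eqn: hidden} at times $0,\dots,N-1$. On the kernel of this map, $\xi(0)=0$. Hence $\xi(0)$ is a linear function of the residuals. There are finitely many schedules, so there is a constant $K_0$ such that $\|\xi(0)\|$ is always at most $K_0$ times the largest residual norm.

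The estimator selects any trajectory that explains the outputs with an attack of budget $f$ and disturbances of norm at most $\eta$, and returns its initial state. Such a trajectory exists, since the true one qualifies. The difference between the selected and the true trajectory satisfies~\eqref{eqn: hidden} with budget $2f$, up to residuals of norm at most $2\eta$. The claim follows with $K=2K_0$.

\emph{Part 2.} The attack~\eqref{eqn: zeroDynamics} uses at most $\kappa\leq2f$ fixed channels. Write it as $a'-a''$, where $a'$ and $a''$ are fixed attacks with budget $f$. The initial state $\xi(0)\neq0$ under $a'$ and the initial state $0$ under $a''$ produce the same outputs.
\end{proof}

\begin{proof}[Proof (Corollary~\ref{cor: iteration})]
Fix a node $i$, and regard its observations as protected sensors. If $i$ observes every node, there is nothing to prove. Otherwise, let $X$ be a nonempty set of nodes that $i$ does not observe. Then $i\notin X\cup\partial X$, and deleting $\partial X$ destroys all paths from $X$ to $i$. So $|\partial X|\geq2f+1$, and Theorem~\ref{thm: network} gives $\kappa\geq2f+1$.

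Rescaling a sensor does not affect horizons. By Theorem~\ref{thm: main}, almost every $W$ therefore has horizon $(n-1)^2+1$ against budget $2f$. Subtracting two trajectories with the same observations shows that their initial states agree. There are finitely many nodes, so this holds for all of them at once.

For the stochastic case, consider the matrices that are positive exactly on the edges and the diagonal. By the Perron--Frobenius theorem, each has a unique representation
\[
\rho\,\diag(u)\,W\diag(u)^{-1},
\]
where $W$ is row-stochastic with the same pattern, $\rho>0$, $u>0$, and $u_1=1$. This parametrization is a diffeomorphism, because the Perron root is simple. The substitution $\xi(k)\mapsto\rho^k\diag(u)\xi(k)$ preserves the supports of deviations and attacks. The horizon property thus depends only on $W$. By Fubini's theorem, it holds for almost every row-stochastic $W$.
\end{proof}

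\subsection{Proof of Theorem~\ref{thm: detune}}
\begin{proof}
Let $\varepsilon\neq0$ and $s=1/\varepsilon$, so that $G(s)=sG_\varepsilon$. If $(\xi(k),a(k))$ solves~\eqref{eqn: hidden} for the detuned system, then $(s^k\xi(k),s^ka(k))$ solves~\eqref{eqn: scaled} with the same supports. By Lemma~\ref{lem: key}, $\xi(0)=0$ unless $s$ is a root of one of finitely many nonzero polynomials $\varphi$. This proves the first claim.

Now let $\Sigma$ be rational. We use the fact that a solvable rational linear system has a solution, and its kernel has a basis, of polynomial encoding length~\cite[Chapter~3]{Schrijver}. A basis of $L_S$, and then the matrices $P_j$, can thus be chosen with length polynomial in $b$.

By~\eqref{eqn: mu}, the same is true of the matrix of $\Phi_S$ on row vectors of degree at most $n(m-1)$. After clearing denominators, $\Psi$ is proportional to a product of at most $n^2$ integer matrices of polynomial length. Hence $\varphi$ can be chosen with integer coefficients of polynomial length. None of these bounds depends on the schedule.

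The roots of a nonzero integer polynomial have modulus at most one plus its largest absolute coefficient. So, for a suitable polynomial $\pi$, no $s$ with $|s|\geq2^{\pi(b)}$ is a root of any $\varphi$.
\end{proof}

\section{Numerical Example}\label{sect: example}
We illustrate why Theorem~\ref{thm: main} must exclude some plants, and how detuning repairs them. No sensor is protected, and $\Omega=0$. Let
\[
A=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad C=\begin{bmatrix}1&1\\1&-1\end{bmatrix}.
\]
The deviation $\xi(0)=(1,1)$ gives $C\xi(k)=(2,0),(0,2),(2,0),\dots$, so an attacker that alternates between the two sensors conceals it forever.

Detuning with $\varepsilon=0.01$ replaces $A$ by $\diag(0.99,-0.98)$. Now $C\xi(1)=(0.01,1.97)$, which one channel cannot conceal. The exposed signal is only of size $\varepsilon$. Accordingly, constants such as $K$ in Theorem~\ref{thm: reconstruction} can be large near exceptional plants.

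The gap between moving and fixed attackers can grow with $n$. Let $\Pi$ be the $n\times n$ cyclic shift. Let $C$ be an $n\times n$ matrix all of whose square submatrices are nonsingular, such as the Hilbert matrix. Then
\begin{equation}\label{eqn: mds}
\|u\|_0+\|Cu\|_0\geq n+1\qquad\text{for all }u\neq0.
\end{equation}
Set $A=C^{-1}\Pi C$. The deviation $\xi(0)=C^{-1}e_1$ gives $C\xi(k)=\Pi^ke_1$, so $\amov(0)=1$.

Now consider a nonzero permanently undetectable fixed attack on $f_1$ states and $f_2$ sensors. The vectors $w(k)=C\xi(k)$ are supported on those sensors, and
\[
w(k+1)-\Pi w(k)=CBa(k).
\]
If some $Ba(k)$ is nonzero, then~\eqref{eqn: mds} gives $f_1+2f_2\geq n+1$. Otherwise, $w(k)=\Pi^kw(0)$ is nonzero and visits every sensor, so $f_2=n$. Hence $\afix(0)\geq(n+1)/2$.

Finally, $\|Cx\|_0=\|CAx\|_0$, so~\eqref{eqn: mds} with $u=Ax$ gives $d(A,C)\geq n+1$. The plant is therefore spreading for budget $n-1$ and the partition into single states. By Theorem~\ref{thm: detune}, every sufficiently small nonzero detuning raises $\amov(0)$ from $1$ to $n$. This is the largest possible value, since the $n$ sensors together conceal any deviation.

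\section{Conclusion}\label{sect: conclusion}
We studied attackers that may corrupt different state equations and unprotected sensors at every step. For observable plants with generic local gains and poles, they need as many channels as fixed attackers to evade a detector without side information. With fewer channels, they are detectable within $(n-1)^2+1$ steps. In generic networks with self-loops whose protected sensors each read one state, the threshold for moving attackers is a minimum vertex cut, whatever the detector knows about the initial state. The state can be reconstructed exactly when the budget is below half the threshold, and a small detuning secures any spreading system.

We do not know whether a horizon linear in $n$ always suffices for generic plants. The exact threshold also remains open when only some of the state equations can be attacked, and when the budget holds only on average over time.

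\end{document}
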